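# Optimal Cluster Bounds at Every Exponent for Predicting the Labeling of a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herbster's POUNCE algorithm predicts the labeling of a graph with a mistake bound that adds a covering number to a term linear in the Laplacian energy of the labels. We prove a bound of this form for the $p$-energy, for every $1<p<\infty$ and every signed graph. The best earlier bound for $p<2$ raised the energy term to the power $2/p$. Our bound is attained by minimum $p$-seminorm interpolation. On every connected unsigned graph it equals the minimax number of mistakes up to factors depending only on $p$. At $p=2$ we also halve the leading constant of the POUNCE bound, which is optimal. Finally, we show that the worst-case price of not knowing $p$ is an additive $\Theta(\log\log n)$.

## 1 Introduction

In online graph labeling a learner is given a weighted graph on $n$ vertices. On trial $t$ an adversary names a vertex $i_t$, the learner guesses its label, and the true label $y_t\in\{-1,1\}$ is disclosed. We write $\mathcal M$ for the set of trials with a wrong guess and $X$ for the set of vertices named. The aim is to bound $|\mathcal M|$ in terms of how smoothly the labels vary over the graph and how tightly $X$ is clustered.

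Herbster [9, Theorem 2] captured both effects in one inequality. For every $\rho>0$, his POUNCE algorithm satisfies
$$|\mathcal M|\le \mathcal N_2(X,\rho)+\rho\,\mathcal E_2(u)+1. \tag{1}$$
Here $u$ is any real vector that fits the labels with margin one, $\mathcal E_2$ is the quadratic form of the (signed) Laplacian, and $\mathcal N_2(X,\rho)$ is the number of sets of resistance diameter $\rho$ needed to cover $X$.

The exponent 2 fixes one notion of smoothness and one notion of cluster. The $p$-energy $\mathcal E_p(u)=\sum w_{ij}|u_i-u_j|^p$ and its covering number $\mathcal N_p$ give a family of such notions. Near $p=1$ they measure cut size and edge connectivity, and for large $p$ they measure steepness and geodesic distance. In Section 4 we prove that for every $p>1$ a simple algorithm has
$$|\mathcal M|\le \mathcal N_p(X,\rho)+C_p\,\rho\,\mathcal E_p(u),$$
where $C_2=1$ and $C_p=O(1/(p-1))$ as $p\to1$. This bound can be constant on problems where (1) is arbitrarily large. At $p=2$ we further show that the coefficient of $\rho\,\mathcal E_2(u)$ can be brought arbitrarily close to $1/2$, and no lower.

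In Section 5 we show that the bound is optimal graph by graph. For every connected unsigned graph, every $X$ and every energy budget $B$, the minimax number of mistakes is
$$\Theta_p\Big(\inf_{\rho>0}\big[\mathcal N_p(X,\rho)+\rho B\big]\Big).$$
We then give one algorithm that competes with all exponents in a bounded range at once.

## 2 Background

Prediction by minimizing the Laplacian energy was popularized in [17]. Much of the online work after [9] measures a labeling by its cut size $\Phi$. Bounds of order $\Phi\log n$ for unweighted graphs appear in [5, 11]. Optimal algorithms for unweighted trees appear in [3, 12], and [12] also gives per-cluster bounds on general graphs. Random spanning trees give bounds in terms of a resistance-weighted cut size, optimal up to logarithmic factors on polynomially connected graphs [4]. These results concern a Boolean labeling of the whole graph. By contrast, the vector $u$ in (1) may change gradually across vertices that are never queried.

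### 2.1 Prediction on a Graph with a $p$-Seminorm

The closest work is that of Herbster and Lever [10], who introduced minimum $p$-seminorm interpolation and $p$-resistance covers for this problem. In our notation they proved
$$|\mathcal M|\le \mathcal N_p(X,\rho)+\frac{(\rho\,\mathcal E_p(u))^{2/p}}{p-1}\qquad(1<p\le2). \tag{2}$$
The power $2/p$ comes from the modulus of convexity of $\ell_p$. It makes their logarithmic-diameter bound quadratic in the cut size.

We keep their algorithm and remove this power. The additional fact we use is that a bounded energy minimizer cannot oscillate much away from its constraints. This is the principle behind the Caccioppoli inequality of nonlinear potential theory [8]. For linear interpolation on a real interval, Geneson and Zhou [7] obtained a related energy estimate, also with a factor $1/(p-1)$, by direct calculation.

### 2.2 Three Bundles are Hard for the Earlier Bounds

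Fix $p\ne2$ and integers $1\le k\le m\le T$. Attach to a central vertex three bundles of $m$ paths each, of lengths $1$, $T$ and $T^2$. Give each edge on a path of length $\ell$ the weight $\ell^{p-1}$. Let $X$ consist of the center and the $3m$ tips. Label $k$ tips of the middle bundle $+1$ and the rest of $X$ $-1$.

At exponent $q$, a path of length $\ell$ has resistance $\ell^{q-p}$ (see (4) below), and the least energy that fits the labels is $2^qkT^{p-q}$. For $q=p$ one set of diameter $2^{p-1}$ covers $X$, so our bound is $O_p(k)$.

For any $q$, the tips of one of the two outer bundles are at mutual resistance at least $\max\{1,T^{2(q-p)}\}$. Hence either $\mathcal N_q(X,\rho)\ge m$ or $\rho\,\mathcal E_q(u)\ge kT^{|q-p|}$. When $T$ is large this has the following consequences.

- The bound (1) is at least $m$, which is arbitrary.
- The bound (2), at every permitted exponent, is at least $\min\{m,k^{2/p}\}$ if $p<2$, and at least $m$ if $p>2$.
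- Every consistent cut has weight at least $kT^{p-1}\ge m$, which suffices to label the short bundle at will. So any deterministic guarantee that depends only on the graph and a weighted cut budget is at least $m$.

The logarithmic bounds of [4, 5, 11] also grow without limit with $T$.

## 3 Preliminaries

The vertex set is $V=\{1,\dots,n\}$. We write both $u_i$ and $u(i)$ for the coordinates of $u\in\mathbb R^n$, and functions act on vectors coordinatewise. The *clipping* of $u$ is $\bar u=\max\{-1,\min\{1,u\}\}$. The base of the natural logarithm is $\mathrm e$.

### 3.1 The Signed $p$-Energy

An edge $e$ of a *signed graph* has endpoints $i,j$, a weight $w_e>0$ and a sign $\sigma_e\in\{-1,1\}$. The endpoint $j$ may be a ground vertex $0$, at which every vector equals zero. Set
$$u_e^+=u_i,\qquad u_e^-=\sigma_eu_j,\qquad \nabla_eu=u_e^+-u_e^-,\qquad \mathcal E_p(u)=\sum_ew_e|\nabla_eu|^p .$$
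By [9, Lemma 1], the quadratic form of every signed Laplacian is $\mathcal E_2$ for some signed graph. A graph is *ordinary* if it is connected, all its signs are positive, and it has no ground edges.

If $\Theta$ is an odd function, meaning $\Theta(-a,-b)=-\Theta(a,b)$, then $\Theta(f,g)^\pm_e=\Theta(f_e^\pm,g_e^\pm)$. All the maps we apply on signed graphs are odd, so signs need no separate treatment.

The *$p$-resistance* is
$$r_p(i,j)=\sup\{|u_i-u_j|^p:\mathcal E_p(u)\le1\}\in[0,\infty]. \tag{3}$$
Its $p$-th root satisfies the triangle inequality, and $r_2$ is the squared distance used in [9]. On an ordinary tree, Hölder's inequality and its equality case give
$$r_p(i,j)=\Big(\sum_{e\text{ between }i\text{ and }j}w_e^{-1/(p-1)}\Big)^{p-1}. \tag{4}$$
The covering number $\mathcal N_p(X,\rho)$ is the least number of parts in a partition of $X$ such that $r_p\le\rho$ within each part. The *capacity* of a vertex $v$ relative to a set $S\not\ni v$ is
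$$\kappa(v,S)=\inf\{\mathcal E_p(\phi):\phi(v)=1,\ \phi|_S=0\}.$$

**Lemma 1.** *(a) $\mathcal E_p(\bar u)\le\mathcal E_p(u)$. If values in $[-1,1]$ are prescribed on some vertices, the least energy of an extension is attained in $[-1,1]^n$.*

*(b) If $r_p(v,s)\le\rho$ for some $s\in S$, then $\rho\,\kappa(v,S)\ge1$.*

*Proof.* Clipping is odd and 1-Lipschitz, and the cube is compact. This gives (a). For (b), every feasible $\phi$ has $1=|\phi(v)-\phi(s)|^p\le\rho\,\mathcal E_p(\phi)$. □

## 4 The Interpolation Algorithm

Figure 1 shows the mistake-driven form of the algorithm of [10]. It needs no knowledge of $X$, $\rho$ or $u$. Each prediction is a table lookup, and each mistake costs one convex minimization. Define
$$C_p=\frac{18^{2-p}}{p-1}\quad(1<p\le2),\qquad C_p=2^{p-1}-1\quad(p\ge2).$$

**Theorem 2.** *Let $1<p<\infty$ and run the algorithm of Figure 1 on any signed graph and any sequence of examples. For all $\rho>0$ and all $u\in\mathbb R^n$ with $y_tu(i_t)\ge1$ for $t\in\mathcal M$,*
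$$|\mathcal M|\le\mathcal N_p(X,\rho)+C_p\,\rho\,\mathcal E_p(u). \tag{5}$$
*If $p=2$, then moreover, for every $\epsilon\in(0,1)$,*
$$(1-\epsilon)|\mathcal M|\le\mathcal N_2(X,\rho)\ln\frac1\epsilon+\frac12\,\rho\,\mathcal E_2(u). \tag{6}$$

> **Input:** a signed graph and an exponent $p>1$.
> **Initialization:** $f_1=0$; $\mathcal M=\emptyset$.
> **for** $t=1,2,\dots$ **do**
> - Receive $i_t$. Predict $+1$ if $f_t(i_t)\ge0$ and $-1$ otherwise. Receive $y_t$.
> - If the prediction was right, set $f_{t+1}=f_t$.
> - Otherwise add $t$ to $\mathcal M$, and let $f_{t+1}$ minimize $\mathcal E_p(f)$ over $f\in[-1,1]^n$ subject to $f(i_s)=y_s$ for all $s\in\mathcal M$.

**Fig. 1.** Minimum $p$-seminorm interpolation

No deterministic algorithm improves the coefficient $1/2$ in (6). The $m$ leaves of an unweighted star form one set of diameter $\rho=2$. Every labeling of them, extended by zero at the center, has energy $m$, and $m$ mistakes can be forced.

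Theorem 2 also gives a bound in terms of the cut size $\Phi(u)=\sum_{e:\nabla_eu\ne0}w_e$.

**Corollary 3.** *Let the graph be ordinary and let $u\in\{-1,1\}^n$ agree with the labels. Suppose $X$ is covered by $N$ sets, within each of which any two vertices are joined by a flow of value $\lambda$ that respects the capacities $w_e$ and uses paths of at most $L$ edges, where $L\ge3$. With $p=1+1/\ln L$,*
$$|\mathcal M|\le N+98\,\frac{\Phi(u)}{\lambda}\ln L .$$

*Proof.* Each such path $\gamma$ from $i$ to $j$ gives $|g_i-g_j|^p\le L^{p-1}\sum_{e\in\gamma}|\nabla_eg|^p$ for all $g$. Summing against the flow gives $r_p(i,j)\le\mathrm e/\lambda$. Now apply (5), using $\mathcal E_p(u)=2^p\Phi(u)$ and $2^pC_p\le36\ln L$. □

Under the same hypotheses, (2) gives $N+O\big((\Phi(u)/\lambda)^{2/p}\ln L\big)$, and this exponent tends to 2 as $L$ grows.

### 4.1 Proof of Theorem 2

We start with two standard estimates for the Taylor remainder
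$$R(a,b)=|a+b|^p-|a|^p-p|a|^{p-1}\operatorname{sgn}(a)\,b\ \ge0 .$$
The second is from [15].

**Lemma 4.** *If $1<p\le2$ and $(a,b)\neq(0,0)$, then $R(a,b)\ge\frac{p(p-1)}2(|a|+|b|)^{p-2}b^2$. If $p\ge2$, then $R(a,b)\ge|b|^p/(2^{p-1}-1)$.*

*Proof.* For $p\le2$, use $R(a,b)=p(p-1)b^2\int_0^1(1-x)|a+xb|^{p-2}dx$ and $|a+xb|\le|a|+|b|$. For $p\ge2$, Clarkson's inequality $|a|^p+|a+b|^p\ge2|a+b/2|^p+2|b/2|^p$ gives
$$R(a,b)\ge2R(a,b/2)+2^{1-p}|b|^p .$$
Iterating yields $R(a,b)\ge|b|^p\sum_{k\ge1}2^{k(1-p)}$. □

The next theorem is the central step. It says that correcting a bounded minimizer at one vertex costs a fixed fraction of that vertex's capacity, however much energy the minimizer already has.

**Theorem 5.** *Let $f\in[-1,1]^n$ minimize $\mathcal E_p$ among all vectors that agree with $f$ on $S$. Let $f'$ agree with $f$ on $S$, and suppose $|f'(v)-f(v)|\ge\gamma$ for some $\gamma\in(0,1]$. Then*
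$$\gamma^{\max\{2,p\}}\,\kappa(v,S)\le C_p\big(\mathcal E_p(f')-\mathcal E_p(f)\big).$$

*Proof.* Put $g=f'-f$, $a_e=\nabla_ef$, $b_e=\nabla_eg$ and $\Delta=\mathcal E_p(f')-\mathcal E_p(f)$. Minimality of $f$ gives
$$\sum_ew_e|a_e|^{p-1}\operatorname{sgn}(a_e)\,\nabla_e\psi=0\qquad\text{whenever }\psi|_S=0. \tag{7}$$
Taking $\psi=g$ shows that $\Delta=\sum_ew_eR(a_e,b_e)$. If $p\ge2$, Lemma 4 gives $C_p\Delta\ge\mathcal E_p(g)\ge\gamma^p\kappa(v,S)$, as required.

Now let $p<2$. Set
$$h=\bar g,\qquad m_e=|a_e|+|b_e|,\qquad z_e=\sqrt{\tfrac12\big((h_e^+)^2+(h_e^-)^2\big)} .$$
Then $z_e\le1$ and $|\nabla_eh|\le|b_e|$. Edges with $m_e=0$ contribute nothing below and are omitted. Define
$$Q=\sum_ew_em_e^{p-2}b_e^2,\qquad A=\sum_ew_em_e^pz_e^2,\qquad A_0=\sum_ew_e|a_e|^pz_e^2 .$$
Lemma 4 gives
$$Q\le\frac{2\Delta}{p(p-1)}. \tag{8}$$

We first bound $A$ by a multiple of $Q$. The vector $\psi=fh^2$ vanishes on $S$, and
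$$\nabla_e\psi=a_ez_e^2+\tfrac12(f_e^++f_e^-)(h_e^++h_e^-)\nabla_eh .$$
Because $|f|\le1$, the last term has absolute value at most $2z_e|b_e|$. Thus (7) and the Cauchy–Schwarz inequality give
$$A_0\le2\sum_ew_em_e^{p-1}z_e|b_e|\le2\sqrt{AQ}.$$
Since $p<2$ and $m_e\ge|a_e|$,
$$m_e^{p/2}z_e=m_e^{p/2-1}(|a_e|+|b_e|)z_e\le|a_e|^{p/2}z_e+m_e^{p/2-1}|b_e| .$$
The triangle inequality in $\ell_2(w)$ now gives
$$\sqrt A\le\sqrt{A_0}+\sqrt Q\le\sqrt2\,(AQ)^{1/4}+\sqrt Q .$$
If $A>16Q$, the right side is below $(1/\sqrt2+1/4)\sqrt A<\sqrt A$. Therefore
$$A\le16Q. \tag{9}$$

Next we test the capacity with $\phi=\operatorname{sgn}(h)|h|^{2/p}$. This vector vanishes on $S$ and has $|\phi(v)|^p\ge\gamma^2$, so $\gamma^2\kappa(v,S)\le\mathcal E_p(\phi)$.

Fix an edge and let $h_x=(1-x)h_e^-+xh_e^+$. By convexity, $\int_0^1h_x^2\,dx\le z_e^2$. Jensen's inequality for the concave power $1/p-1/2$ then gives
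$$|\nabla_e\phi|=\frac2p|\nabla_eh|\int_0^1(h_x^2)^{1/p-1/2}dx\le\frac2p\,|b_e|\,z_e^{2/p-1}.$$
Observe that
$$|b_e|^pz_e^{2-p}=(m_e^{p-2}b_e^2)^{p/2}\,(m_e^pz_e^2)^{1-p/2}.$$
Hölder's inequality, followed by (9) and (8), yields
$$\mathcal E_p(\phi)\le(2/p)^pQ^{p/2}A^{1-p/2}\le(2/p)^p4^{2-p}Q\le\frac{(2/p)^{p+1}4^{2-p}}{p-1}\,\Delta .$$
The function $(p+1)\ln(2/p)$ is concave on $[1,2]$, so it lies below its tangent $\frac32(2-p)$ at $p=2$. As $4\mathrm e^{3/2}<18$, the last coefficient is at most $C_p$. □

*Proof of Theorem 2.* No vertex is mistaken twice, since the two trials would carry opposite labels and $u$ could not exist. For $t\in\mathcal M$, let $S_t$ be the set of vertices mistaken before trial $t$, and let $\kappa_t=\kappa(i_t,S_t)$.

By Lemma 1(a), $f_t$ is a minimizer in the sense of Theorem 5 with $S=S_t$. A mistake implies $y_tf_t(i_t)\le0$, whereas $y_tf_{t+1}(i_t)=1$. Hence
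$$\kappa_t\le C_p\big(\mathcal E_p(f_{t+1})-\mathcal E_p(f_t)\big).$$
The vector $\bar u$ is feasible at every update, so summing gives
$$\sum_{t\in\mathcal M}\kappa_t\le C_p\,\mathcal E_p(u). \tag{10}$$
Partition $X$ into $\mathcal N_p(X,\rho)$ parts of diameter at most $\rho$. By Lemma 1(b), each mistake other than the first in its part has $\rho\kappa_t\ge1$. This proves (5).

Now let $p=2$, and let $v_1,\dots,v_m$ be the mistaken vertices of one part, in order. Regard $\mathbb R^n$ modulo the null space of $\mathcal E_2$ as a Euclidean space with squared norm $\mathcal E_2$. Let $x_k$ represent the functional $\phi\mapsto\phi(v_k)-\phi(v_1)$, which is well defined there because $r_2(v_k,v_1)<\infty$. Then $x_1=0$ and $\|x_k-x_l\|^2=r_2(v_k,v_l)\le\rho$.

For $k\ge2$, let $H_k$ be the squared distance from $x_k$ to the span of its predecessors. A vector feasible for the capacity at $v_k$ is orthogonal to that span and has inner product 1 with $x_k$. So $H_k>0$, and this capacity is at least $1/H_k$.

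The product $H_2\cdots H_m$ is the square of $(m-1)!$ times the volume of the simplex with vertices $x_1,\dots,x_m$. Among simplices of given diameter the regular one has the greatest volume, so this product is at most $m(\rho/2)^{m-1}$. For $m\ge2$, the AM–GM inequality shows that the capacities of the part satisfy
$$\frac\rho2\sum\kappa_t\ge(m-1)\,m^{-1/(m-1)}\ge m-1-\ln m\ge(1-\epsilon)m-\ln\frac1\epsilon .$$
The last step uses $\ln(\epsilon m)\le\epsilon m-1$. The inequality between the two ends is trivial for $m\le1$. Summing over the parts and applying (10) proves (6). □

The proof also covers the version in [10] that interpolates every example, provided $u$ fits every example. Exact minimization is unnecessary. If predictions use a vector within $1-\gamma$ of $f_t$ in each coordinate, then Theorem 5 gives (5) with $C_p\gamma^{-\max\{2,p\}}$ in place of $C_p$.

## 5 The Optimal Mistake Bound

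We now compare Theorem 2 with the best learner that is told $X$ and the energy budget in advance.

**Definition 6.** *Fix a signed graph, $p>1$, a nonempty $X\subseteq V$ and $B>0$. A sequence of examples from $X$ is* admissible *if some $u$ with $\mathcal E_p(u)\le B$ has $y_tu(i_t)\ge1$ for all $t$. Let $\mathrm{OPT}$ be the least worst-case number of mistakes of a deterministic learner on admissible sequences. A set is* shattered *if each of its $\pm1$ labelings extends to a vector of energy at most $B$. Let $D$ be the largest size of a shattered subset of $X$.*

Clearly $\mathrm{OPT}\ge D$. Independent uniform labels on a shattered set also force $D/2$ expected mistakes on any randomized learner. Put $F_p=1$ for $p\le2$ and $F_p=(48p^2)^p$ for $p>2$.

**Theorem 7.** *(a) On every signed graph, the algorithm of Figure 1 makes fewer than $2^pC_p(D+1)$ mistakes on each admissible sequence.*

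*(b) On every ordinary graph, $\Psi=\inf_{\rho>0}[\mathcal N_p(X,\rho)+\rho B]$ satisfies*
$$\frac{\Psi}{1+4^pF_p}\le D\le\mathrm{OPT}\le C_p\Psi .$$

For $p\le2$ this gives $\Psi/17\le\mathrm{OPT}\le18\Psi/(p-1)$. In particular, (1) can be improved by no more than a constant factor on any ordinary graph, as long as the labels are measured by $\mathcal E_2$.

The order of $C_p$ as $p\to1$ is optimal. For $p\le 2$, take an unweighted path with $2^h$ edges, where $h=\lceil1/(p-1)\rceil$, and let $X=V$ and $B=2^p$. Its resistance diameter is at most 4, so $\Psi\le17$. Bisecting for the position of a single cut edge forces $h$ mistakes.

Our lower bound rests on Foster's theorem, as does the cut-size lower bound of [4]. We first replace the graph by one whose vertices are only the set to be shattered. The tool is the standard duality for the $p$-modulus of a path family [1].

**Lemma 8.** *Let $Z$ be a set of at least two vertices in an ordinary graph. There are weights $\nu_{ij}\ge0$ on the pairs in $Z$, with total $W>0$, such that*

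1. *every $\pm1$ labeling of $Z$ extends to a vector of energy at most $2^pW$;*
2. *$\sum_{\{i,j\}\subseteq Z}\nu_{ij}|u_i-u_j|^p\le\mathcal E_p(u)$ for all $u\in\mathbb R^n$.*

*Proof.* Choose edge lengths $\ell_e\ge0$ that minimize $\sum_ew_e\ell_e^p$, subject to every simple path between distinct vertices of $Z$ having length at least 1. Call the minimum $W$. It is positive because the graph is connected.

If a labeling has a nonempty negative set $Z^-$, extend it by $\min\{1,2\operatorname{dist}_\ell(\cdot,Z^-)-1\}$. This vector changes by at most $2\ell_e$ across $e$. Otherwise extend it by the constant 1. This proves the first property.

The Karush–Kuhn–Tucker conditions provide multipliers $\nu_\gamma\ge0$, supported on paths $\gamma$ of length exactly 1, such that $\sum_{\gamma\ni e}\nu_\gamma\le w_e\ell_e^{p-1}$, with equality when $\ell_e>0$. Thus paths in the support use only edges of positive length, and
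$$\sum_\gamma\nu_\gamma=\sum_e\ell_e\sum_{\gamma\ni e}\nu_\gamma=W .$$
For a path in the support with ends $i,j$, Jensen's inequality gives
$$|u_i-u_j|^p\le\Big(\sum_{e\in\gamma}\ell_e\frac{|\nabla_eu|}{\ell_e}\Big)^p\le\sum_{e\in\gamma}\ell_e^{1-p}|\nabla_eu|^p .$$
Multiply by $\nu_\gamma$ and sum. The second property follows, with $\nu_{ij}$ the total multiplier of the paths joining $i$ and $j$. □

For $p\le2$ the next lemma follows from the extension of Foster's theorem by Kalman and Krauthgamer [13]. For $p>2$ we choose a dense subgraph in the manner of [14], and then use the idea from [2] that mild expansion bounds resistance.

**Lemma 9.** *Let $\nu_{ij}\ge0$ be weights of total $W>0$ on the pairs of a $k$-element set, and write $E_p(u)=\sum\nu_{ij}|u_i-u_j|^p$. There are $i\ne j$ such that*
$$|u_i-u_j|^p\le\frac{F_p(k-1)}W\,E_p(u)\qquad\text{for all }u.$$

*Proof.* Let $p\le2$. Foster's theorem [6], applied to each component of the graph with weights $\nu$, gives $\sum_{\nu_{ij}>0}\nu_{ij}r_2(i,j)\le k-1$. So some pair has $r_2(i,j)\le(k-1)/W$. If $u_i\neq u_j$, normalize so that $u_i=1$ and $u_j=0$, and let $u'$ be the truncation of $u$ to $[0,1]$. Then
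$$E_p(u)\ge E_p(u')\ge E_2(u')\ge W/(k-1).$$

Now let $p>2$, $\eta=1/(2p)$ and $\varphi(x)=x-x^{1-\eta}$. Write $\nu(A)$ for the weight inside a set $A$. Choose $U$ with $b=|U|\ge2$ to maximize $\lambda=\nu(U)/\varphi(b)$. Then $\lambda\ge W/(k-1)$, and $\nu(A)\le\lambda\varphi(|A|)$ for every nonempty $A$.

If $A\subseteq U$ has size $a$ with $1\le a\le b/2$, the weight between $A$ and $U\setminus A$ is therefore at least
$$\lambda\big(a^{1-\eta}+(b-a)^{1-\eta}-b^{1-\eta}\big)\ge\eta\lambda a^{1-\eta}. \tag{11}$$
Here we used $b^{1-\eta}-(b-a)^{1-\eta}\le(1-\eta)a(b-a)^{-\eta}\le(1-\eta)a^{1-\eta}$.

Given $u$, number $U$ so that $u_1\ge\dots\ge u_b$. Call the division of $U$ after its $a$-th vertex *cut $a$*. For $s\in\{1,2,4,\dots\}$ with $s\le b/2$, set
$$I_s=\{a:s\le a<2s,\ a\le b/2\},\qquad G_s=\sum_{a\in I_s}(u_a-u_{a+1}),\qquad\beta=\eta\lambda s^{1-\eta}.$$
By (11), each cut $a\in I_s$ has weight at least $\beta$.

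We retain a part of the weight as follows. Retain all edges inside $\{1,\dots,2s\}$. Order the edges from this set to the rest of $U$ by their smaller endpoint, and retain the first $\beta$ units of their weight, or all of it if there is less. The total retained is at most $2s\lambda+\beta\le3s\lambda$.

The outgoing edges that cross a cut $a\in I_s$ form an initial segment of this order. So either all weight crossing that cut is retained, or $\beta$ units of retained outgoing weight cross it. In both cases the retained weight across the cut is at least $\beta$. Denoting retained weights by $\nu'$, Hölder's inequality gives
$$\beta G_s\le\sum\nu'_{ij}|u_i-u_j|\le(3s\lambda)^{1-1/p}E_p(u)^{1/p}.$$
Hence $G_s\le6p\,s^{-\eta}(E_p(u)/\lambda)^{1/p}$.

Sum over $s$, using $\sum_ss^{-\eta}\le1/(1-2^{-\eta})\le4p$. Repeat the argument for $-u$ to account for the cuts $a\ge b/2$. We obtain $u_1-u_b\le48p^2(E_p(u)/\lambda)^{1/p}$, so any two vertices of $U$ satisfy the lemma. □

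*Proof of Theorem 7.* (a) Suppose $|\mathcal M|\ge2^pC_p(D+1)$. By (10), the $D+1$ mistakes with the smallest capacities have $\sum\kappa_t\le2^{-p}B$. We show that their vertices are shattered, which is a contradiction.

Let $\phi_t\in[-1,1]^n$ attain $\kappa_t$, and define
$$\Theta(a,b)=\operatorname{median}(a,\,2b-1,\,2b+1).$$
This odd function maps $[-1,1]^2$ into $[-1,1]$. For $|a|\le1$ it has $\Theta(a,0)=a$ and $\Theta(a,\pm1)=\pm1$. The median is 1-Lipschitz in the maximum norm, so
$$\mathcal E_p(\Theta(g,\phi))\le\mathcal E_p(g)+2^p\mathcal E_p(\phi).$$
Given desired labels $z_t$, start from $g=0$ and replace $g$ by $\Theta(g,z_t\phi_t)$ for the chosen trials in chronological order. Each step sets $g(i_t)=z_t$ and preserves the earlier labels, because $\phi_t$ vanishes on $S_t$. The final energy is at most $B$.

(b) The upper bound follows from (5) and $C_p\ge1$. For the lower bound, note that $D\ge1$ because constant vectors have zero energy. Let $\tau=2^pF_pD/B$, and take a maximal $Z\subseteq X$ whose pairwise $p$-resistances exceed $\tau$.

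Suppose $|Z|>D$, and apply Lemmas 8 and 9 to $D+1$ of its vertices. Some pair satisfies $\tau<r_p(i,j)\le F_pD/W$. Then $2^pW<B$, so these $D+1$ vertices are shattered, which is impossible. Hence $|Z|\le D$.

Each vertex of $X$ is within resistance $\tau$ of $Z$. The triangle inequality for $r_p^{1/p}$ gives $\mathcal N_p(X,2^p\tau)\le D$. Thus $\Psi\le D+2^p\tau B=(1+4^pF_p)D$. □

### The Value of Knowing the Exponent

Section 2.2 shows that the right exponent depends on the problem. We now determine the cost of learning it.

**Theorem 10.** *(a) Fix $P\ge2$, and let $J=\lceil\ln2n\rceil$ and $K=\lceil(P-1)J\rceil$. On every signed graph one deterministic algorithm satisfies*
$$|\mathcal M|\le2.41\big(\mathcal N_p(X,\rho)+17\,C_p\,\rho\,\mathcal E_p(u)+\log_2K\big)$$
*simultaneously for all $p\in(1,P]$, all $\rho>0$, and all $u$ with $y_tu(i_t)\ge1$ on every trial.*

*(b) For infinitely many $n$ there is a weighted $n$-vertex path with the following property. Every deterministic learner can be forced to make at least $\frac12\log_2\log_2n-1$ mistakes on a sequence for which some $p\in[3/2,2]$, some $\rho$ and some such $u$ have $\mathcal N_p(V,\rho)=1$ and $\rho\,\mathcal E_p(u)\le12$.*

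*Proof.* (a) We first claim that $r_q\le(2n)^{q-p}r_p$ whenever $p\le q$. Given a vector $g$, the numbers $0,\pm g_1,\dots,\pm g_n$ have at most $2n$ consecutive gaps. Let $\theta$ be the odd increasing map on these numbers that changes each gap length $\delta$ to $\delta^{q/p}$. By convexity and superadditivity, any two of the numbers satisfy
$$(2n)^{p-q}|a-b|^q\le|\theta(a)-\theta(b)|^p\le|a-b|^q .$$
When $r_p(i,j)$ is finite, it follows that
$$(2n)^{p-q}|g_i-g_j|^q\le r_p(i,j)\,\mathcal E_p(\theta(g))\le r_p(i,j)\,\mathcal E_q(g),$$
which proves the claim.

Run Figure 1 at each exponent $1+j/J$ for $1\le j\le K$. Combine the predictions by Weighted Majority [16], which makes at most $2.41(m+\log_2K)$ mistakes if one of the $K$ copies makes $m$.

For each $p\le P$, some copy has an exponent $q\in[p,p+1/J]$. The claim gives $\mathcal N_q(X,\mathrm e\rho)\le\mathcal N_p(X,\rho)$. Also $\mathcal E_q(\bar u)\le2\mathcal E_p(u)$ and $C_q\le3C_p$. Apply (5) to this copy and use $6\mathrm e<17$.

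(b) Let $m\ge2$ be a power of two. Form a path from $m$ consecutive segments, where segment $j$ has $2^{3m^2-2jm-j^2}$ edges of weight $2^{-2jm}$. Then $n\le2^{4m^2}$.

By bisecting over the segment boundaries, the adversary forces $\log_2m\ge\frac12\log_2\log_2n-1$ mistakes. For some $k$, the resulting labels agree with the vector $u$ that is $-1$ before segment $k$, is $+1$ after it, and is linear along it.

Choose $p$ with $1/(p-1)=1+k/m$, and put $\Lambda=2^{3m^2+k^2}$. Segment $j$ contributes $\Lambda2^{-(j-k)^2}$ to the sum in (4), so the whole path has diameter at most $\rho=(3\Lambda)^{p-1}$. Finally $\mathcal E_p(u)=2^p\Lambda^{1-p}$, which gives $\rho\,\mathcal E_p(u)=2^p3^{p-1}\le12$. □

## 6 Discussion

The cover-plus-energy bound of [9] holds at every exponent, with no dependence on the size of the graph. On ordinary graphs it determines the minimax number of mistakes up to factors depending only on $p$. For $p<2$ it improves on (2) once $\rho\,\mathcal E_p(u)>18^p$, by a factor that grows polynomially in that quantity. For $p>2$ the upper bound needs only uniform convexity, and the main work is the matching lower bound.

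Two limitations remain. First, our constants deteriorate as $p\to1$, so we make no claim of constant-factor optimality for the cut size itself. Second, the algorithm solves a convex program after each mistake, whereas POUNCE performs a single projection. It would be useful to know whether an equally cheap update can attain (5) for $p<2$.
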